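\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\mat}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\cR}{\overline{\operatorname{conv}}(\mathcal{R})}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}
\title{Gaussian Interference Coordination: The Two-User Capacity Region and the Multiuser Sum Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several single-antenna transmitters use separate Gaussian links, and a weighted sum of their signals disturbs an external observer. Before transmitting, they may hold an arbitrary interactive discussion over a common channel of limited total rate. For two users and a prescribed Gaussian interference type, we determine the entire communication-interference capacity region. For any number of users, we determine the sum capacity. The second result extends to several observers with upper limits on the interference, provided that the graph joining observers to the users they hear has no cycles. In all these cases it is optimal, up to time sharing, to announce a part of each message and apply two layers of dirty-paper coding, so interaction brings no gain. For three users, in contrast, an interactive code reaches rate tuples that this scheme does not. The converses couple the channel outputs by optimal transport, conditionally on the discussion.
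\end{abstract}

\section{Introduction}
A transmitter that shares spectrum is limited by the disturbance it causes to others. Gastpar \cite{Gas07} modeled this by constraining the received power. When several transmitters are jointly responsible for the disturbance, they can make their signals cancel, but only if they know something about each other's messages. Blasco-Serrano, Thobaben and Skoglund \cite{BTS14} formulated the resulting tradeoff among communication, interference and coordination. In their model, which builds on \cite{CPC10}, two users have separate links to their receivers, a rate-limited link runs from one encoder to the other, and the type of the signal at an observer is prescribed. They solved the single-user problem. For two users they gave an inner bound and no converse, and their treatment is confined to finite alphabets.

In this work, we determine the tradeoff for real scalar Gaussian channels. We allow any number of rounds of discussion, heard by all encoders, and we limit only its total rate. For two users we find the capacity region (Theorem~\ref{th:two}). For any number of users we find the sum capacity, with one observer or with an acyclic arrangement of observers that impose upper limits (Theorem~\ref{th:sum}). One non-interactive scheme, combined with time sharing, attains both. For three users this scheme no longer yields the whole region (Proposition~\ref{prop:three}).

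The two extremes of the problem were already understood. Without coordination it is a matter of power control. With unlimited coordination it is a multi-antenna broadcast channel, whose sum capacity was found in \cite{CS03,VT03,VJG03,YC04} and whose capacity region was found in \cite{WSS06}. At intermediate cooperation rates, exact results are known when there is a single receiver \cite{Wil83,BLW08}. With several receivers, the closest results that we know concern the different model in which the users interfere with each other. They give the capacity within a constant gap \cite{WT11} or in terms of degrees of freedom \cite{NMC15}.

Our scheme combines familiar parts: partial message sharing \cite{Wil83,ZG11} and dirty-paper coding \cite{GP80,Cos83}. The main contribution is the converse. Sato's bound \cite{Sat78} correlates the noises at the receivers, and it is insensitive to the coordination rate. We correlate everything that the discussion leaves undetermined, including the unannounced parts of the messages. This is legitimate because a protocol partitions the message tuples into product sets \cite{KN97}. The coupling is built from Brenier maps. It extends an argument of Bai, Wu and \"Ozg\"ur \cite{BWO20}, in which one of two marginals is Gaussian, and its fully correlated limit gives entropic Blaschke--Santal\'o inequalities of the kind proved in \cite{Fat18,NT24,CW25}. For the two-user region we also reduce the noise at one receiver and apply the entropy power inequality, in the spirit of \cite{Ber74,WSS06}.

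After fixing the notation, we treat two users in Section~\ref{sec:two} and an arbitrary number in Section~\ref{sec:many}. Section~\ref{sec:concl} lists what remains open.

\subsection{Preliminaries}
Logarithms are natural. Bold letters denote sequences in $\mathbb{R}^n$, and $U^k=(U_1,\ldots,U_k)$. The identity matrix is $I_K$, and $\succeq$ is the positive semidefinite order. A \emph{correlation matrix} is a positive definite matrix with unit diagonal.

\begin{definition}[Type]
The type of $\mat{z}\in\mathbb{R}^n$ is the empirical measure $T_{\mat{z}}\triangleq\frac1n\sum_i\delta_{z_i}$.
\end{definition}

A type never approaches a continuous law in total variation, so we use the quadratic Wasserstein distance $d_{\mathrm W}$. Convergence in $d_{\mathrm W}$ means weak convergence together with convergence of second moments.

\begin{definition}[Entropy power]
For a random sequence $\mat{Y}$, let $\EP(\mat{Y}|V)\triangleq e^{2h(\mat{Y}|V)/n}/(2\pi e)$, and define $\EP(\mat{Y})$ likewise.
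\end{definition}

We use two known facts. The first is the conditional entropy power inequality \cite[Sec.~2.2]{GK11}. If $\mat{N}$ is standard Gaussian and independent of $(\mat{Y},V)$, then
\begin{align}
\EP(\mat{Y}+\sqrt{t}\,\mat{N}|V)\ge\EP(\mat{Y}|V)+t.\label{eq:epi}
\end{align}
The second is Brenier's theorem \cite{Bre91} with Caffarelli's regularity theory, in the form given in \cite{CF19}. Every law on $\mathbb{R}^n$ with a smooth and everywhere positive density is the image of the standard Gaussian law under a diffeomorphism that is the gradient of a convex function. We call it the \emph{Brenier map}.

\section{Two Users}
\label{sec:two}
We give the definitions and lemmas for $K$ users, since Section~\ref{sec:many} needs them too. Receiver $k$ and the observer see
\begin{align*}
Y_k=X_k+N_k,\qquad Z=\sum_{k=1}^Kg_kX_k+N_0,
\end{align*}
where $g\in\mathbb{R}^K$ is fixed and the noises are standard Gaussian, independent across terminals and time.

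\begin{definition}[Code]
A code of length $n$ with rates $R_1,\ldots,R_K$, coordination rate $R_c$ and powers $P=(P_1,\ldots,P_K)$ has the following parts:
\begin{itemize}
\item message sets $\mathcal{M}_k\triangleq\{1,\ldots,\lceil e^{nR_k}\rceil\}$;
\item a protocol, that is, a finite rooted tree with at most $e^{nR_c}$ leaves, in which each inner node carries a user $k$ and a map from $\mathcal{M}_k$ to the children of the node;
\item encoders $\mat{x}_k(m_k,m_c)$ with $\|\mat{x}_k\|^2\le nP_k$, where $m_c$ is the leaf reached from the root by following these maps;
\item decoders $\hat m_k:\mathbb{R}^n\to\mathcal{M}_k$.
\end{itemize}
\end{definition}
The messages $M_k$ are independent and uniform. The leaf $M_c$ is the transcript of the discussion. The decoders do not see it.

\begin{definition}[Achievability]
The tuple $(R_1,\ldots,R_K,R_c,P,J)$ is achievable if, for some sequence of codes with these rates and powers, $\Pr(\hat M_k\ne M_k)\to0$ for all $k$ and
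\begin{align*}
d_{\mathrm W}\big(T_{\mat{Z}},\mathcal{N}(0,1+J)\big)\to0\text{~~in probability.}
\end{align*}
\end{definition}
The \emph{communication-interference capacity region} $\mathcal{C}$ is the closure of the set of achievable tuples.

We now describe the rates of our scheme. Choose an order of the users, private powers $d_k\ge0$, and beams $b_l=(b_{l1},\ldots,b_{lK})^{\mathsf T}$ for $l=1,\ldots,K$. Put
\begin{align*}
\Sigma=\diag(d)+\sum_lb_lb_l^{\mathsf T}.
\end{align*}
Let $\mathcal{R}$ be the set of tuples such that, for some such choice, each $R_k$ is the sum of a \emph{private} rate $R_k'\ge0$ and a \emph{public} rate $R_k''\ge0$ with
\begin{gather}
R_k'\le\tfrac12\log(1+d_k),\label{eq:priv}\\
R_k''\le\tfrac12\log\Big(1+\frac{b_{kk}^2}{1+d_k+\sum_{l\text{ after }k}b_{lk}^2}\Big),\label{eq:pub}\\
\sum_kR_k''\le R_c,\qquad\Sigma_{kk}\le P_k,\qquad g^{\mathsf T}\Sigma g=J.\label{eq:budget}
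\end{gather}
We write $\cR$ for its closed convex hull.

\begin{theorem}\label{th:two}
For $K=2$ and every $g$, we have $\mathcal{C}=\cR$.
\end{theorem}

The converse uses the type of the interference only through its power, so the theorem also solves the problem with an interference power constraint. Its proof preserves the whole matrix of input second moments, and hence applies to any number of observers. If only one encoder may speak, as in \cite{BTS14}, the proof shows that the capacity region is obtained by imposing $R_k''=0$ on the silent user.

\begin{example}\label{ex:sym}
Let $g=(1,1)^{\mathsf T}$, $P_1=P_2=a-1$ and $J=2(a-1-c)$, with $0<c<a-1$. Put $z=e^{2R_c}$, and let $z_\infty$ be the larger root of $z^2-(1+a^2-c^2)z+a^2$. The sum capacity is $\frac12\log u^\star$, where
\begin{align*}
u^\star=\begin{cases}
z(a-c)^2,& z\le a/(a-c),\\
a^2-c^2z/(z-1),& a/(a-c)\le z\le z_\infty,\\
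z_\infty,& z\ge z_\infty.
\end{cases}
\end{align*}
At first, each bit of coordination buys one bit of throughput. The sum rate of full cooperation, however, is reached only when $R_c$ equals that sum rate. No protocol gets there more cheaply than by announcing both messages in full. For $P_1=P_2=15$ and $J=6$, coordination rates of $0$, $1$ and $2$ bits give $2$, $3$ and $3.34$ bits, and the limit of $3.40$ bits requires $3.40$ bits of coordination. We verify the formula at the end of this section.
\end{example}

The proof of Theorem~\ref{th:two} rests on Lemmas~\ref{lem:inner}--\ref{lem:outer}.

\begin{lemma}\label{lem:inner}
For every $K$, we have $\cR\subseteq\mathcal{C}$.
\end{lemma}

\begin{proof}
Fix a tuple in $\mathcal{R}$, with the users in their natural order. Since $\mathcal{C}$ is closed, we may assume that $d_k>0$, that $b_{kk}\ne0$, and that the inequalities in \eqref{eq:priv}--\eqref{eq:budget} are strict. For independent standard Gaussian $\Theta_k,\Theta_k'$, let
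\begin{align*}
X_k&=\textstyle\sqrt{d_k}\,\Theta_k'+\sum_lb_{lk}\Theta_l,\\
U_k&=\textstyle b_{kk}\Theta_k+\alpha_k\sum_{l<k}b_{lk}\Theta_l,\\
V_k&=\textstyle\sqrt{d_k}\,\Theta_k'+\alpha_k'\sum_lb_{lk}\Theta_l.
\end{align*}
Then $U^k$ and $\Theta^k$ determine each other, the $V_k$ are independent given $U^K$, and $X_k$ is a linear function of $(U^K,V_k)$. With Costa's coefficients $\alpha_k,\alpha_k'$ \cite{Cos83}, the right sides of \eqref{eq:priv} and \eqref{eq:pub} equal $I(U;Y_k)-I(U;C)$, where $(U,C)$ stands for $(V_k,U^K)$ and $(U_k,U^{k-1})$, respectively. We split each message into a private and a public part, and treat each part as follows with its own pair $(U,C)$. Let $\imath$ denote the information density of the i.i.d.\ law, and let $\epsilon>0$ be small. For now, all terminals share the randomness.

\emph{Codebook generation.} For each value of the message part, draw a list of $\lceil e^{n(I(U;C)+2\epsilon)}\rceil$ independent words from $P_U^n$.

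\emph{Encoding.} Given $\mat{c}$, scan the list of the actual value. Accept a word $\mat{u}$ with probability $e^{\imath(\mat{u};\mat{c})-n(I(U;C)+\epsilon)}$ if this number is at most one, and reject it otherwise. Select the first accepted word, or the zero word if there is none. The protocol consists of announcing the public parts. All encoders then select the same words $\mat{u}_1,\ldots,\mat{u}_K$ in turn. Encoder $k$ selects $\mat{v}_k$ and forms $\mat{x}_k$, which it replaces by zero if $\|\mat{x}_k\|^2>nP_k$.

\emph{Decoding.} Decoder $k$ looks for the unique value whose list contains a word with $\imath(\mat{u};\mat{y}_k)\ge n(I(U;Y_k)-\epsilon)$.

\emph{Analysis.} Let $\mathcal{A}$ be the event $\imath(\mat{U};\mat{C})\le n(I(U;C)+\epsilon)$. Under the i.i.d.\ law, $\Pr(\mathcal{A})\to1$. Each trial succeeds with probability $e^{-n(I(U;C)+\epsilon)}\Pr(\mathcal{A}|\mat{c})$, and an accepted word has the law $P^n_{U|C}(\cdot|\mat{c})$ conditioned on $\mathcal{A}$. By induction over the $2K$ selections, the selected words are within $o(1)$ of the i.i.d.\ law in total variation. Hence, with probability tending to one, no codeword is replaced by zero and the correct words pass the decoding tests. Also $\frac1n\|\sum_kg_k\mat{X}_k\|^2\to J$ in probability. A word in a wrong list is independent of $\mat{Y}_k$ and passes with probability at most $e^{-n(I(U;Y_k)-\epsilon)}$. By the union bound, the error probability vanishes.

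For a convex combination of tuples, concatenate such codes. Then apply one uniformly random orthogonal matrix to all codewords, and let the decoders undo it. Now $\mat{Z}$ is spherically symmetric and $\frac1n\|\mat{Z}\|^2\to1+J$ in probability. It is therefore distributed as a standard Gaussian sequence times a factor that tends to $\sqrt{1+J}$, and its type converges as required. Finally, fix a value of the shared randomness for which the error probability plus $\E\min\{1,d_{\mathrm W}\}$ is at most its average.
\end{proof}

\begin{lemma}\label{lem:couple}
For each $k$, let $\mat{Y}_k$ be the sum of a random sequence with finitely many values and independent white Gaussian noise of positive variance. For every correlation matrix $\Pi=(\rho_{kl})$, there is a coupling of $\mat{Y}_1,\ldots,\mat{Y}_K$ such that
\begin{align}
h(\mat{Y}_1,\ldots,\mat{Y}_K)=\sum_kh(\mat{Y}_k)+\frac n2\log\det\Pi\label{eq:tc}
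\end{align}
and, for $k\ne l$,
\begin{align}
\E\langle\mat{Y}_k,\mat{Y}_l\rangle=\langle\E\mat{Y}_k,\E\mat{Y}_l\rangle+n\rho_{kl}\xi_{kl}\label{eq:cov}
\end{align}
for some $\xi_{kl}\ge\sqrt{\EP(\mat{Y}_k)\EP(\mat{Y}_l)}$.
\end{lemma}

\begin{proof}
Let $\psi_k$ be the Brenier map of the law of $\mat{Y}_k$. Its Jacobian $D\psi_k$ is symmetric and positive definite. Let $(\mat{G}_1,\ldots,\mat{G}_K)$ consist of $n$ independent samples of $\mathcal{N}(0,\Pi)$, and put $\mat{Y}_k=\psi_k(\mat{G}_k)$. A change of variables gives \eqref{eq:tc} and
\begin{align}
\E\log\det D\psi_k(\mat{G}_k)=\tfrac n2\log\EP(\mat{Y}_k).\label{eq:ma}
\end{align}

We next bound the growth of $\psi=\psi_k$. By monotonicity, $\langle\psi(\mat{y})-\psi(\mat{x}),\mat{y}-\mat{x}\rangle\ge0$. Thus $\|\psi(\mat{y})\|\ge\frac12\|\psi(\mat{x})\|$ whenever $\mat{y}-\mat{x}$ makes an angle of at most $\pi/3$ with $\psi(\mat{x})$. The set of such $\mat{y}$ with $\|\mat{y}-\mat{x}\|\le1$ has Gaussian measure at least $\gamma_ne^{-(\|\mat{x}\|+1)^2/2}$, for a constant $\gamma_n>0$. Since $\mat{Y}_k$ has Gaussian tails, $\psi$ grows at most linearly. By the divergence theorem, the integral of $\tr D\psi$ over a ball grows polynomially with the radius, and this trace bounds every entry of $D\psi$. We may therefore integrate by parts against Gaussian densities.

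Let $(\mat{G},\mat{G}')$ be standard Gaussian sequences with correlation $s\in(-1,1)$ in each coordinate. Their joint density satisfies $\partial_sp=\sum_i\partial_{x_i}\partial_{y_i}p$, as in Price's theorem \cite{Pri58}. Two integrations by parts give
\begin{align*}
&\frac{d}{ds}\E\langle\psi_k(\mat{G}),\psi_l(\mat{G}')\rangle
=\E\tr\big(D\psi_k(\mat{G})D\psi_l(\mat{G}')\big)\\
&\qquad\ge n\,\E\big(\det D\psi_k(\mat{G})\det D\psi_l(\mat{G}')\big)^{1/n}\\
&\qquad\ge n\sqrt{\EP(\mat{Y}_k)\EP(\mat{Y}_l)}.
\end{align*}
The first inequality holds because a product of two positive definite matrices has positive eigenvalues. The second follows from Jensen's inequality and \eqref{eq:ma}. Integrating from $0$ to $\rho_{kl}$ yields \eqref{eq:cov}.
\end{proof}

\begin{lemma}\label{lem:outer}
For every tuple in $\mathcal{C}$, with sum rate $R=\sum_kR_k$, there are a matrix $\Sigma\succeq0$ and numbers $\ell_k\in[0,R_k]$ with the following properties.
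\begin{enumerate}
\item[(a)] $e^{2R_k}-1\le\Sigma_{kk}\le P_k$, $g^{\mathsf T}\Sigma g=J$, and $R-\sum_k\ell_k\le R_c$.
\item[(b)] $I_K+\Sigma\succeq\diag(e^{2\ell_1},\ldots,e^{2\ell_K})$.
\item[(c)] For every correlation matrix $\Pi=(\rho_{kl})$, there is $\Omega\succeq0$ with $\det\Omega\ge e^{2R}\det\Pi$, with $\Omega_{kk}=1+\Sigma_{kk}$, and with
\begin{align*}
\Omega_{kl}=\Sigma_{kl}+\rho_{kl}\xi_{kl},\quad\xi_{kl}\ge e^{\ell_k+\ell_l}\quad(k\ne l).
\end{align*}
\item[(d)] Let $K=2$. Write $a_k=1+\Sigma_{kk}$, $c=|\Sigma_{12}|$, $u_k=e^{2R_k}$, $w_k=e^{2\ell_k}$, $u=u_1u_2$ and $w=w_1w_2$. For all $t,\rho\in[0,1)$,
\begin{align}
\frac{\big(c+\rho\sqrt{(1-t)w}\big)^2}{a_2-t}+\frac{u(1-t)(1-\rho^2)}{a_2-tu_2}\le a_1,\label{eq:two}
\end{align}
and the same holds with the users exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
By the power constraints, $\frac1n\|\mat{Z}\|^2$ is uniformly integrable, so convergence of the type implies convergence of the mean interference power. We can thus pick codes with $n\to\infty$ and vanishing error probability whose rates, powers and mean interference power converge to the given tuple. Along a subsequence, the limits
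\begin{align*}
\Sigma_{kl}=\lim\tfrac1n\E\langle\mat{X}_k,\mat{X}_l\rangle,\qquad\ell_k=\lim\tfrac1nH(M_k|M_c)
\end{align*}
exist.

Each step of the protocol tests a single message. Hence the message tuples that lead to a leaf $m_c$ form a product set $\prod_k\mathcal{M}_k(m_c)$. Given $M_c$, the messages are therefore independent, and so are the codewords. It follows that
\begin{align}
H(M_c)=n\Big(R-\sum_k\ell_k\Big)+o(n).\label{eq:hmc}
\end{align}
Together with the point-to-point converse, this proves (a).

Fix $\sigma_k\in(0,1]$ and let $\tilde{\mat{Y}}_k=\mat{X}_k+\sigma_k\mat{N}_k$. We can decode $M_k$ from $\tilde{\mat{Y}}_k$ by adding fresh noise of variance $1-\sigma_k^2$ and applying $\hat m_k$. By Fano's inequality, $I(M_k;\tilde{\mat{Y}}_k|M_c)=n\ell_k+o(n)$. As $\mat{X}_k$ is a function of $(M_k,M_c)$, this says that
\begin{align}
\EP(\tilde{\mat{Y}}_k|M_c)\to\sigma_k^2e^{2\ell_k}.\label{eq:ep}
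\end{align}
The matrix with entries $\frac1n\E\langle\mat{X}_k,\mat{X}_l\rangle$ is the Gram matrix of the conditional means plus a diagonal matrix with entries $\frac1n\E\|\mat{X}_k-\E[\mat{X}_k|M_c]\|^2$. By the maximum-entropy bound, these entries are at least $\EP(\mat{Y}_k|M_c)-1$. This proves (b).

For each value of $M_c$, couple the conditional laws of $\tilde{\mat{Y}}_1,\ldots,\tilde{\mat{Y}}_K$ by Lemma~\ref{lem:couple}, and call the result $\bar{\mat{Y}}=(\bar{\mat{Y}}_1,\ldots,\bar{\mat{Y}}_K)$. Each pair $(M_c,\bar{\mat{Y}}_k)$ has the law of $(M_c,\tilde{\mat{Y}}_k)$. So the message decoded from $\bar{\mat{Y}}_k$ lies in $\mathcal{M}_k(M_c)$ with probability tending to one. When this happens for all $k$, running the protocol on the decoded messages returns $M_c$, whatever their joint law. By Fano's inequality,
\begin{align*}
H(M_c)\le h(\bar{\mat{Y}})-h(\bar{\mat{Y}}|M_c)+o(n).
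\end{align*}
When we insert \eqref{eq:tc}, \eqref{eq:hmc} and \eqref{eq:ep}, the $\ell_k$ cancel and we obtain
\begin{align}
e^{2R}\det\Pi\prod_k\sigma_k^2\le\frac{e^{2h(\bar{\mat{Y}})/n}}{(2\pi e)^K}+o(1).\label{eq:sato}
\end{align}
Along a further subsequence, let $\Omega_{kl}=\lim\frac1n\E\langle\bar{\mat{Y}}_k,\bar{\mat{Y}}_l\rangle$. Then $\Omega_{kk}=\Sigma_{kk}+\sigma_k^2$. For $k\ne l$, average \eqref{eq:cov} over $M_c$. By conditional independence of the codewords, the means contribute $\Sigma_{kl}$. By Jensen's inequality and \eqref{eq:ep},
\begin{align}
\Omega_{kl}=\Sigma_{kl}+\rho_{kl}\xi_{kl},\qquad\xi_{kl}\ge\sigma_k\sigma_le^{\ell_k+\ell_l}.\label{eq:omega}
\end{align}
The right side of \eqref{eq:sato} is at most $\det\Omega+o(1)$. With all $\sigma_k=1$, this proves (c).

For (d), take $\sigma_1^2=1$, $\sigma_2^2=1-t$, and $\rho_{12}=\pm\rho$ with the sign of $\Sigma_{12}$. Fano's inequality gives $\EP(\mat{Y}_2|M_2)\le a_2/u_2+o(1)$. By \eqref{eq:epi}, $\EP(\tilde{\mat{Y}}_2|M_2)\le a_2/u_2-t+o(1)$. Since $I(M_2;\tilde{\mat{Y}}_2)\le nR_2+o(n)$,
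\begin{align*}
\EP(\bar{\mat{Y}}_2)=\EP(\tilde{\mat{Y}}_2)\le a_2-tu_2+o(1).
\end{align*}
Linear estimation gives $\EP(\bar{\mat{Y}}_1|\bar{\mat{Y}}_2)\le a_1-\Omega_{12}^2/(a_2-t)+o(1)$. Hence \eqref{eq:sato} yields
\begin{align*}
u(1-\rho^2)(1-t)\le(a_2-tu_2)\Big(a_1-\frac{\Omega_{12}^2}{a_2-t}\Big).
\end{align*}
Here $a_2-tu_2>0$ by (a), and $|\Omega_{12}|\ge c+\rho\sqrt{(1-t)w}$ by \eqref{eq:omega}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
By Lemma~\ref{lem:inner}, only the converse remains. Take a tuple in $\mathcal{C}$, use the notation of Lemma~\ref{lem:outer}(d), and put $z=u/w$. Then $\frac12\log z\le R_c$. Properties (b) and (d) persist if $a_1$ and $a_2$ are increased slightly, with $P$ and $J$ adjusted accordingly. Since $\cR$ is closed, we may assume that $1\le w_k\le u_k<a_k$. Property (b) gives $c^2\le\beta(w_2)$, where
\begin{align*}
\beta(v)\triangleq(a_1-w/v)(a_2-v).
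\end{align*}
The function $\beta$ decreases for $v\ge\sqrt{a_2w/a_1}$.

Place user~2 first. For numbers $1\le\nu_k\le\tau_k\le a_k$, let $d_k=\nu_k-1$, $b_{1k}^2=\tau_k-\nu_k$ and $b_{2k}^2=a_k-\tau_k$. This scheme has powers $a_k-1$. By choosing signs, we can make its cross moment equal to either of $\pm\kappa$, where
\begin{align*}
\kappa=\sqrt{(a_1-\tau_1)(a_2-\tau_2)}+\sqrt{(\tau_1-\nu_1)(\tau_2-\nu_2)}.
\end{align*}
With private rates $\frac12\log\nu_k$, it supports total rates $\frac12\log\hat u_k$ whenever
\begin{align*}
\nu_1\le\hat u_1\le\tau_1,\qquad\nu_2\le\hat u_2\le a_2\nu_2/\tau_2.
\end{align*}
We claim that the parameters can be chosen so that
\begin{align}
\nu_1\nu_2=w,\quad\hat u_1\hat u_2=u,\quad\hat u_2\ge u_2,\quad\kappa\ge c.\label{eq:claim}
\end{align}
This suffices. Such a scheme has coordination rate $\frac12\log z$ and the given sum rate, and it gives user~2 at least $R_2$. Time sharing between the two signs makes the cross moment equal to $\Sigma_{12}$. By symmetry, a second such mixture gives user~1 at least $R_1$. A convex combination of the two has rates $(R_1,R_2)$ and second moments $\Sigma$.

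\emph{Case 1: $z\le a_2$.} Only user~2 announces. Let
\begin{align*}
\tau_2&=\nu_2=\min\{w_2,a_2/z\},&\hat u_2&=z\nu_2,\\
\tau_1&=\nu_1=w/\nu_2,&\hat u_1&=\nu_1.
\end{align*}
Then $\nu_1=\max\{w_1,u/a_2\}\in[1,u_1]$. So the parameters are admissible, the first three conditions in \eqref{eq:claim} hold, and $\kappa^2=\beta(\nu_2)$. If $\nu_2=w_2$, we are done. (This is always the case when Encoder~1 is silent, for then $w_1=u_1$, and the scheme has exactly the given rates.)

Suppose that $\nu_2=a_2/z<w_2$. If $uz\le a_1a_2$, then $\nu_2^2\ge a_2w/a_1$, and so $c^2\le\beta(w_2)\le\beta(\nu_2)$. If $uz>a_1a_2$, apply \eqref{eq:two} with
\begin{align*}
t=0,\qquad\rho^2=\frac{a_1a_2-u}{u(z-1)}<1.
\end{align*}
It gives $(c+\rho\sqrt w)^2\le a_1a_2-u+u\rho^2=wz^2\rho^2$. Therefore
\begin{align*}
c^2\le w\rho^2(z-1)^2=(a_1a_2-u)(1-1/z)=\beta(\nu_2).
\end{align*}

\emph{Case 2: $z>a_2$.} User~2 announces its whole message. Put $q=u/a_2$, so that $w<q<u_1$. For $1<\tau\le a_2/u_2$, let
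\begin{gather*}
(\nu_1,\nu_2)=(w,1),\qquad(\tau_1,\tau_2)=(q\tau,\tau),\\
(\hat u_1,\hat u_2)=(q\tau,a_2/\tau).
\end{gather*}
These parameters are admissible and satisfy the first three conditions in \eqref{eq:claim}. Moreover, $\kappa=x(a_2-\tau)+y(\tau-1)$, where
\begin{align*}
x=\sqrt{\frac{a_1-q\tau}{a_2-\tau}},\qquad y=\sqrt{\frac{q\tau-w}{\tau-1}}.
\end{align*}
For $\tau$ near $1$ we have $y>x$ and $xy>q$. Increase $\tau$ until one of these becomes an equality or $\tau$ reaches $a_2/u_2$. We stop at some $\tau<a_2$, because if $u_2=1$ then $x\to\infty$ as $\tau\to a_2$.

If we stop with $y=x$, then $x^2=(a_1-w)/(a_2-1)$ and $\kappa^2=\beta(1)$. Also $x^2\ge q>w$, which means that $a_1>a_2w$. Hence $\beta$ decreases on $[1,\infty)$, and $c^2\le\beta(w_2)\le\kappa^2$.

If we stop with $y>x$, let $t=\tau(1-q/(xy))\ge0$. Since $\tau-1=(q\tau-w)/y^2$,
\begin{align*}
1-t=(\tau-t)(1-x/y)+w/y^2.
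\end{align*}
Thus $t<1$, and we can define $\rho\in(0,1)$ by $\rho^2(1-t)=w/y^2$. By the stopping rule, $t=0$ or $u_2=a_2/\tau$. In both cases $a_2-tu_2=a_2(\tau-t)/\tau$, so the second term in \eqref{eq:two} equals $q\tau(1-x/y)$. The inequality becomes
\begin{align*}
(c+w/y)^2\le(a_2-t)(a_1-q\tau+q\tau x/y)=x^2(a_2-t)^2.
\end{align*}
Hence $c\le x(a_2-\tau)+(q\tau-w)/y=\kappa$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:sym}]
Here $a$, $c$ and $z$ are as in the example, while $u$ and $w$ are as in Lemma~\ref{lem:outer}. Then $w\ge\max\{1,u/z\}$. Applying (b) to the vector $(1,1)$ gives $\sqrt w\le a-c$, which is the converse in the first range. Next take $\rho_{12}=-\rho$ in (c). In the basis $(1,\pm1)/\sqrt2$, the first diagonal entry of $\Omega$ is at most $a-c-\rho\sqrt w$, and the trace is at most $2a$. By Hadamard's inequality,
\begin{align*}
u(1-\rho^2)\le a^2-(c+\rho\sqrt w)^2.
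\end{align*}
Let $a/(a-c)<z\le z_\infty$ and $\rho=c/\big((z-1)\sqrt{u^\star/z}\big)$. Then $u^\star(1-\rho^2)=a^2-c^2z^2/(z-1)^2>0$. If $u>u^\star$, then $w\ge u^\star/z$, and the display gives $u\le u^\star$, a contradiction. For $z>z_\infty$, use the value of $\rho$ at $z_\infty$ and $w\ge1$.

For achievability, we exhibit schemes with $\kappa=c$. In the first range, take $\nu_k=\tau_k=a-c$. For $a/(a-c)\le z\le a$, take $\nu_1=\tau_1=u^\star/a$ and $\nu_2=\tau_2=a/z$. For $a<z\le z_\infty$, take the scheme of Case~2 with $u=u^\star$ and $w=u^\star/z\ge1$. As $\tau$ runs over $(1,a/q)$, the product $xy$ goes from $\infty$ to $0$. Where $xy=q$, we have $x\kappa=a-q$ and $\kappa/x=a-w/q$, and the product of these is $c^2$.
\end{proof}

\section{Multiple Users}
\label{sec:many}
We now let $K$ be arbitrary. We also consider a variant with several observers, in which observer $j$ has a gain vector $g^{(j)}$ and tolerates interference power at most $J_j$. Its type must then converge to $\mathcal{N}(0,1+J_j')$ for some $J_j'\le J_j$, and the last condition in \eqref{eq:budget} becomes $g^{(j)\mathsf T}\Sigma g^{(j)}\le J_j$ for all $j$. With this change, Lemmas~\ref{lem:inner} and~\ref{lem:outer} hold by the same proofs. The \emph{interference graph} is the bipartite graph that joins user $k$ to observer $j$ when $g^{(j)}_k\ne0$.

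\begin{theorem}\label{th:sum}
Let $K\ge2$. Suppose that there is one observer, with prescribed type $\mathcal{N}(0,1+J)$, or that there are several observers with upper limits and the interference graph has no cycles. Then, for every coordination rate, power vector and interference level, the largest sum rate in $\mathcal{C}$ equals the largest sum rate in $\cR$.
\end{theorem}

With one observer, $J$ may be smaller or larger than the power that independent signals would produce. The theorem thus covers the delivery of energy as well as the avoidance of interference. The acyclic case includes a line of cells with an observer on each boundary. The restriction to the sum rate cannot be removed.

\begin{proposition}\label{prop:three}
For $K=3$ and one observer with $g=(1,1,1)^{\mathsf T}$, the region $\mathcal{C}$ is strictly larger than $\cR$.
\end{proposition}

We need two facts about matrices. The first is a form of uplink-downlink duality \cite{VT03,VJG03}, whose short proof we include.

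\begin{lemma}\label{lem:dual}
Let $Q$ be positive definite, let $S=\diag(s)\succeq0$, and let $\nu_k=1+d_k$. There are beams with $\sum_kb_k^{\mathsf T}Qb_k=\sum_ks_k\nu_k$ for which the right sides of \eqref{eq:pub} add up to $\frac12\log\det(I_K+Q^{-1}S)$.
\end{lemma}

\begin{proof}
Let $Q_k=Q+\diag(s_1,\ldots,s_{k-1},0,\ldots,0)$. For $k=K,\ldots,1$, take $b_k$ proportional to the $k$th column of $Q_k^{-1}$, scaled so that
\begin{align*}
b_{kk}^2=s_k(Q_k^{-1})_{kk}\Big(\nu_k+\sum_{l>k}b_{lk}^2\Big).
\end{align*}
Since $1+s_k(Q_k^{-1})_{kk}=\det Q_{k+1}/\det Q_k$, the rates telescope. Moreover,
\begin{align*}
b_k^{\mathsf T}Qb_k+\sum_{l<k}s_lb_{kl}^2=\frac{b_{kk}^2}{(Q_k^{-1})_{kk}}=s_k\nu_k+\sum_{l>k}s_kb_{lk}^2.
\end{align*}
The double sums cancel when we add over $k$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $Q=\diag(p)+\sum_j\eta_jg^{(j)}g^{(j)\mathsf T}$ be positive definite, with all $p_k>0$. Suppose that there is one observer, or that the interference graph has no cycles and all $\eta_j\ge0$. Then, for all diagonal $S,E\succeq0$ and $k\ne l$,
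\begin{align*}
\big[(Q^{-1}+E)^{-1}\big]_{kl}\,\big[(Q+S)^{-1}\big]_{kl}\le0.
\end{align*}
\end{lemma}

\begin{proof}
The graph has no cycles in either case. Let $C=(Q+S)^{-1}$. We first show that the sign of $C_{kl}$ does not depend on $S$. If no path joins $k$ and $l$, then $C_{kl}=0$.

If observer $j$ hears both users, write $g=g^{(j)}$ and $B=(Q+S-\eta_jgg^{\mathsf T})^{-1}$. This matrix is positive definite. Its entries between distinct users heard by $j$ vanish, since removing $j$ disconnects them. By the Sherman--Morrison formula,
\begin{align*}
C_{kl}=-\frac{\eta_jg_kg_lB_{kk}B_{ll}}{1+\eta_jg^{\mathsf T}Bg},
\end{align*}
and the denominator equals $\det B/\det C>0$.

Otherwise, a third user $i$ separates $k$ from $l$. For a Gaussian vector with covariance $C$, coordinates $k$ and $l$ are then independent given coordinate $i$. Hence $C_{kl}=C_{ki}C_{il}/C_{ii}$, and we conclude by induction on the length of the path.

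If $E$ is invertible, the lemma now follows from
\begin{align*}
(Q^{-1}+E)^{-1}=E^{-1}-E^{-1}(Q+E^{-1})^{-1}E^{-1}.
\end{align*}
The general case follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
Let $\mathcal{S}$ be the set of $(R,R_c,P,J)$, with $R$ real, such that $R\le\sum_kR_k$ for some $(R_1,\ldots,R_K,R_c,P,J)\in\cR$. It is convex. It is also closed, because $0\le R_k\le P_k/2$ on $\cR$. Suppose that a tuple in $\mathcal{C}$, with sum rate $R$, gives a point outside $\mathcal{S}$. Then some functional
\begin{align*}
L=2\mu R-2\lambda R_c-\sum_kp_kP_k-\sum_j\eta_jJ_j
\end{align*}
takes a value $L_0>\sup_{\mathcal{S}}L$ at that point.

Since the supremum is finite, $\mu,\lambda,p_k\ge0$, and $\eta_j\ge0$ in the case of upper limits. The matrix $Q=\diag(p)+\sum_j\eta_jg^{(j)}g^{(j)\mathsf T}$ is positive semidefinite, because a single beam $b$ used at rate zero gives $L=-b^{\mathsf T}Qb$. Adding to $L$ a small positive multiple of $R-\sum_kP_k$, which is nonpositive on $\mathcal{S}$, preserves the strict separation. So we may assume that $\mu>0$, that $p_k>0$, and that $Q$ is positive definite. By Lemma~\ref{lem:outer}(a),
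\begin{align}
L_0\le2(\mu-\lambda)R+2\lambda\sum_k\ell_k-\tr(Q\Sigma).\label{eq:L0}
\end{align}
If $\mu\le\lambda$, then $R\ge\sum_k\ell_k$ and (b) give
\begin{align*}
L_0\le\sum_k\big[2\mu\ell_k-Q_{kk}(e^{2\ell_k}-1)\big].
\end{align*}
A scheme without beams attains the right side, which is a contradiction. So $\mu>\lambda$, and we rescale $L$ so that $\mu=1+\lambda$.

\emph{The best Gaussian scheme.} By Lemma~\ref{lem:dual}, $\sup_{\mathcal{S}}L$ is at least
\begin{align*}
f(\nu,s)&\triangleq\log\det(I_K+Q^{-1}S)\\
&\quad+\sum_k\big[(1+\lambda)\log\nu_k-Q_{kk}(\nu_k-1)-s_k\nu_k\big]
\end{align*}
for all $\nu_k\ge1$ and $s_k\ge0$. The function $f$ tends to $-\infty$ at infinity, so it has a maximizer $(\nu,s)$. Let $E$ be the diagonal matrix with $E_{kk}=\nu_k-[(Q+S)^{-1}]_{kk}$. The first-order conditions say that $E\succeq0$, that $ES=0$, and that
\begin{align}
1+\lambda\le(Q_{kk}+s_k)\nu_k,\text{ with equality if }\nu_k>1.\label{eq:kkt}
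\end{align}

\emph{Choice of the coupling.} Define
\begin{align*}
\Gamma=(Q+S)^{-1}+E,\qquad A=(Q^{-1}+E)^{-1}.
\end{align*}
Both matrices are positive definite, $\Gamma_{kk}=\nu_k$, and $Q\succeq A$. From $ES=0$ we get $A+S=A(I_K+Q^{-1}S)$ and $(I_K+Q^{-1}S)\Gamma=A^{-1}$. Hence
\begin{align}
(A+S)\Gamma=I_K,\qquad\det(A\Gamma)^{-1}=\det(I_K+Q^{-1}S).\label{eq:inv}
\end{align}
Apply Lemma~\ref{lem:outer}(c) with $\rho_{kl}=\Gamma_{kl}/\sqrt{\nu_k\nu_l}$. Since $\log\det(A\Omega)\le\tr(A\Omega)-K$, it gives
\begin{align}
2R\le\log\det(I_K+Q^{-1}S)+\sum_k\log\nu_k+\tr(A\Omega)-K.\label{eq:R}
\end{align}

\emph{Comparison.} Let $\delta_k=2\ell_k-\log\nu_k$. For $k\ne l$,
\begin{align*}
\frac{\xi_{kl}}{\sqrt{\nu_k\nu_l}}\ge e^{(\delta_k+\delta_l)/2}\ge1+\frac{\delta_k+\delta_l}{2},
\end{align*}
and $A_{kl}\Gamma_{kl}\le0$ by Lemma~\ref{lem:sign}. By \eqref{eq:inv}, $\sum_{l\ne k}A_{kl}\Gamma_{kl}=1-(A_{kk}+s_k)\nu_k$. Therefore
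\begin{align*}
\tr(A\Omega)&\le\tr\big(A(I_K+\Sigma)\big)\\
&\quad+\sum_k(1+\delta_k)\big[1-(A_{kk}+s_k)\nu_k\big].
\end{align*}
Next, $Q\succeq A$, property (b), and $e^{2\ell_k}\ge\nu_k(1+\delta_k)$ give
\begin{align*}
&\tr\big(A(I_K+\Sigma)\big)-\tr(Q\Sigma)\\
&\qquad=\tr Q-\tr\big((Q-A)(I_K+\Sigma)\big)\\
&\qquad\le\tr Q-\sum_k(Q_{kk}-A_{kk})\nu_k(1+\delta_k).
\end{align*}
When we combine these two bounds with \eqref{eq:L0} and \eqref{eq:R}, the terms in $A_{kk}$ cancel and
\begin{align*}
L_0\le f(\nu,s)+\sum_k\delta_k\big[1+\lambda-(Q_{kk}+s_k)\nu_k\big].
\end{align*}
By \eqref{eq:kkt}, the $k$th bracket vanishes unless $\nu_k=1$. In that case it is nonpositive and $\delta_k=2\ell_k\ge0$. Thus $L_0\le f(\nu,s)\le\sup_{\mathcal{S}}L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
For small $\theta>0$ and large $m$, consider the affine functional
\begin{align*}
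L&=\tfrac{20}{9}(R_1+R_2+R_3)+2\theta R_3-\tfrac29R_c\\
&\quad-\tfrac1m(P_1+P_2+P_3+J)-(\tfrac{10}{3}+\theta)\log m.
\end{align*}

\emph{Upper bound on $\mathcal{R}$.} Let $Q=I_3+gg^{\mathsf T}$, so that $(Q^{-1})_{33}=\frac34$, and put $\nu_k=(1+d_k)/m$. Dirty-paper rates lie in the capacity region of the dual multiple-access channel with the same total power \cite{VJG03}. Applied to the beams $Q^{1/2}b_k/\sqrt m$, this gives $s_k\ge0$ with $\sum_ks_k\nu_k\le\frac1m\sum_kb_k^{\mathsf T}Qb_k$ and
\begin{align*}
2\sum_kR_k''\le\log\det(I_3+Q^{-1}S),\quad2R_3''\le\log(1+\tfrac34s_3).
\end{align*}
Hence $L\le\max(F+\theta G)+6/m$ on $\cR$, where the maximum is over $\nu_k>0$ and $s_k\ge0$, and
\begin{align*}
F&=\log\det(I_3+Q^{-1}S)+\sum_k\big[\tfrac{10}{9}\log\nu_k-(2+s_k)\nu_k\big],\\
G&=\log\nu_3+\log(1+\tfrac34s_3).
\end{align*}
Put $x_k=1/(2+s_k)$. The maximum of $F$ over $\nu$ is at $\nu_k=\frac{10}{9}x_k$. Up to a constant, it equals
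\begin{align*}
\log\Big(1-\sum_{k<l}x_kx_l+2x_1x_2x_3\Big)+\tfrac19\log(x_1x_2x_3).
\end{align*}
For a fixed product $x_1x_2x_3$, this is largest exactly when the $x_k$ have a common value $x$. It then equals $2\log(1-x)+\log(1+2x)+\frac13\log x$, which is strictly concave and stationary at $x=\frac14$. So $F$ has the unique maximizer $s_k=2$, $\nu_k=\frac5{18}$. There $G=\log\frac{25}{36}$, and $F$ equals
\begin{align*}
F^\star=\log\tfrac{27}{2}+\tfrac{10}{3}\log\tfrac{5}{18}-\tfrac{10}{3}.
\end{align*}
In the variables $x_k$ and $\nu_k/x_k$, we see that $F+\theta G\to-\infty$ outside compact sets, uniformly in $\theta\in[0,1]$. Its maximizers thus converge to that of $F$ as $\theta\to0$, and
\begin{align}
\max(F+\theta G)\le F^\star+\theta\log\tfrac{25}{36}+o(\theta).\label{eq:gap}
\end{align}

\emph{An interactive code.} Use the random variables in the proof of Lemma~\ref{lem:inner}, with $d_k=\frac{5}{18}m$ and
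\begin{gather*}
b_1=\sqrt{\tfrac m{20}}\,(3,-1,-1)^{\mathsf T},\quad b_2=\sqrt{\tfrac m{120}}\,(-1,7,-3)^{\mathsf T},\\
b_3=\sqrt{\tfrac m{72}}\,(-1,-1,5)^{\mathsf T}.
\end{gather*}
Then $P_k=\frac34m$ and $J=\frac{13}{12}m$. The quantities $r_k=I(U_k;X_3|U^{k-1})$ satisfy $e^{2r_k}=\frac{15}{14},\frac{28}{25},\frac94$ for $k=1,2,3$.

Encoder~3 maps its message to a word $\mat{x}_3$ of an ordinary Gaussian codebook, which allows $R_3=\frac12\log(1+\frac34m)$. Its public part is a constant. Encoders~1 and~2 announce their public parts. Each value of the public part of user $k$ now has $\lceil e^{n(r_k+2\epsilon)}\rceil$ independent lists instead of one. For $k=1,2,3$ in turn, all encoders apply the selection rule to each list of the actual value, and so obtain common candidates for $\mat{u}_k$. Encoder~3 applies the rule once more to these candidates, using the information density between $U_k$ and $X_3$ given $U^{k-1}$ and the threshold $n(r_k+\epsilon)$. It announces the index of its choice. Finally, Encoders~1 and~2 encode their private parts as before.

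An accepted word has the i.i.d.\ law of $U_k$ given $(U^{k-1},X_3)$, conditioned on two events whose probabilities tend to one. So the analysis in Lemma~\ref{lem:inner} applies. As $\epsilon\to0$, the extra lists lower the public rate of user $k\in\{1,2\}$ by $r_k$, and Encoder~3 speaks at rate $r_1+r_2+r_3$. As $m\to\infty$, the right sides of \eqref{eq:pub} for users~1 and~2 tend to $\frac12\log\frac52$ and $\frac12\log\frac{12}5$. We thus obtain tuples in $\mathcal{C}$ with
\begin{align*}
\frac{e^{2R_1}}{m}&\to\frac5{18}\cdot\frac73,&\frac{e^{2R_2}}{m}&\to\frac5{18}\cdot\frac{15}7,\\
\frac{e^{2R_3}}{m}&\to\frac34,&e^{2R_c}&\to\frac{27}2.
\end{align*}
For these tuples, $L\to F^\star+\theta\log\frac34$. Since $\frac34>\frac{25}{36}$, \eqref{eq:gap} shows that they lie outside $\cR$ if we take $\theta$ small and then $m$ large.
\end{proof}

\section{Conclusion}
\label{sec:concl}
For separate scalar Gaussian links and a common coordination channel of limited total rate, we have found the two-user communication-interference capacity region. We have also found the sum capacity for any number of users, with one observer or with an acyclic interference graph under upper limits. In these cases the encoders need only announce parts of their messages. With three users, an encoder can go beyond this scheme by responding to the announcements of the others. The full region for three or more users remains open, as do separate coordination budgets for the individual encoders and, for more than two users, interference graphs with cycles.

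\end{document}
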